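\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\bar v}

\begin{document}

\title{Equilibrium reinsurance and investment when every insurer minimizes its probability of ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a reinsurance market in which the price of cover is not prescribed but has to balance supply and demand. The insurers face common shocks, modeled by Brownian motions. They cede and accept risk at the market price, invest in a risk-free and a risky asset, minimize their own probabilities of ruin, and leave the market when ruined. Throughout, prices are required to be non-cheap, that is, full cover costs more than an insurer's premium income. We prove that in every equilibrium the loading on a risk equals its covariance with the claims of the surviving insurers, multiplied by the local adjustment coefficient of their pooled surplus, and that almost every insurer, however rich, has a positive probability of ruin. For a continuum of insurers whose exposures per unit of profit are not too different, and whose capital has a small enough hazard rate given the exposure, we prove that an equilibrium exists and is unique, and we express it through a system of ordinary differential equations. In this equilibrium each insurer holds a share of the whole market that is affine in its own surplus, and the insurers fail in a deterministic order.
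\end{abstract}

\section{Introduction}\label{sec:1}

How an insurer should reinsure and invest in order to stay solvent is well understood when the price of reinsurance is given. Browne \cite{B95} found the investment strategy that minimizes the probability of ruin. Schmidli \cite{S02} and Promislow and Young \cite{PY05} added proportional reinsurance. Liang et al.\ \cite{LLY20} allowed general per-loss treaties, and Azcue et al.\ \cite{ALMY22} justified the diffusion approximation for the related drawdown criterion. Bai et al.\ \cite{BCZ13} treated classes of business linked by a common shock, and Han and Liang \cite{HL20} solved that model with investment and drawdown.

The results of \cite{HL20} show how much depends on the assumed price. The optimal treaty is excess-of-loss under the expected value principle and quota-share under the variance principle with a common loading. There is also a \emph{safe level} of surplus, above which interest pays for full cover forever. All this presupposes a counterparty that accepts any risk on fixed terms. Han and Liang close by observing that the reinsurer has the same concern for its solvency as the insurer, and they suggest studying a group that owns both. Their observation raises a more basic question. If every company on both sides of the market minimizes its own probability of ruin, what is the price of reinsurance, and who bears the common shock?

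For expected utility this is the question of Borch \cite{B62}. It led to the economic premium principle of B\"uhlmann \cite{B80}; see Aase \cite{A93a,A93b} for existence, uniqueness and a dynamic version. Henriet et al.\ \cite{HKR16} derived insurance prices when companies maximize shareholder value. More recently, Enzi and Thonhauser \cite{ET25} studied a reinsurance game between two competing insurers, and Hu and Kong \cite{HK26} let a leading reinsurer set the premium for a large population. We know of no earlier solution of the dynamic market-clearing problem for the ruin criterion. Borch's method does not apply directly. There is no given utility function whose derivative could be equated to the state price, and each failure removes a company and its business from the market. Prices therefore depend on who has failed, while failures depend on future prices.

We solve this problem in a diffusion model with common shocks and investment. As in \cite{HL20}, we consider only non-cheap reinsurance. There are three main contributions.

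Firstly, the premium principle is derived. In every equilibrium the loading on a risk is its covariance with the claims of the surviving insurers, times the local adjustment coefficient of their pooled surplus. No preference parameter enters. Every equilibrium is Pareto efficient, and the safe level disappears (Theorem \ref{thm:price}).

Secondly, we construct an equilibrium for a continuum of insurers who differ in capital and in business mix (Theorem \ref{thm:exist}). This needs two assumptions: exposures per unit of profit are not too different, and capital is sufficiently spread out. All ruin probabilities are then read off one finite-dimensional initial value problem.

Thirdly, under the same assumptions this equilibrium is the only one, among all non-cheap adapted prices and all adapted strategies (Theorem \ref{thm:unique}).

Several ideas come from earlier work. The budget constraint is that of the martingale method \cite{KS98}, and the link between ruin minimization and optimal stopping appears in Bayraktar and Young \cite{BY11}. The first theorem rests on the invariance of ruin under a change of clock, which also underlies the rule of Pestien and Sudderth \cite{PS85}; we apply it to the entire market at once. Equilibria driven by a running maximum occur in the theory of irreversible investment \cite{L93,BK97}. Our verification argument uses the calculus of Az\'ema and Yor \cite{AY79} and a stopping index in the spirit of Bank and El Karoui \cite{BE04}. The uniqueness proof charges each insurer its marginal cost to the market, an idea familiar from Aumann and Shapley \cite{AS74}.

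Section \ref{sec:2} sets up the market, and Section \ref{sec:3} proves a verification theorem. Section \ref{sec:4} derives the premium principle and constructs the equilibrium. Section \ref{sec:5} proves uniqueness. Section \ref{sec:6} gives consequences and an example, and Section \ref{sec:7} concludes.

\section{Model and problem formulation}\label{sec:2}

Let $(\Omega,\mF,\pr)$ be the Wiener space of a $(d+1)$-dimensional Brownian motion $\BB=(B,W)$, with its augmented natural filtration $\{\mF_t\}$. The $d$ components of $B$ are common shocks. The process $W$ drives a risky asset with Sharpe ratio $s\ge0$, and the risk-free rate is $r>0$. Both financial assets are in unlimited supply.

The premiums less claims of each insurer form a Brownian motion with positive drift. Rescaling all the amounts of one insurer does not change its probability of ruin. We therefore measure them per unit of expected profit, and weight the insurers by expected profit. The market is then a standard Borel probability space $(I,\nu)$, in which insurer $i$ has underwriting result $t+v_i\cdot B_t$ and initial capital $u_i>0$. We assume that $v_i$ and $u_i$ are measurable in $i$, that the \emph{exposures} $v_i$ lie in a compact convex set $K\subset\R^d\setminus\{0\}$, and that total capital is finite. Put
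\[
\bar u=\int_Iu_i\,d\nu,\qquad R=\frac{2}{\max_{v\in K}|v|^2}.
\]

Ceding an exposure $y\in\R^d$ at time $t$ costs $\theta_t\cdot y$ per unit of time on top of the expected claims, and accepting it earns the same amount.

\begin{definition}
A \emph{price} is a predictable $\R^d$-valued process $\theta$ with locally square integrable paths which is \emph{non-cheap}:
\begin{equation}\label{eq:noncheap}
\kappa_t(v):=\theta_t\cdot v-1>0\qquad\text{for all }v\in K,\ t\ge0.
\end{equation}
A \emph{strategy} is a predictable $\R^{d+1}$-valued process $\xi=(\xi^B,\xi^W)$ with locally square integrable paths.
\end{definition}

Here $\xi^B$ is the exposure held after all cessions and acceptances, and $\xi^W$ is the amount in the risky asset times its volatility. Neither is restricted in sign. With $\Theta=(\theta,s)$, the surplus of an insurer with exposure $v$ and capital $u$ follows
\begin{equation}\label{eq:U}
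dU_t=\big[rU_t-\kappa_t(v)+\Theta_t\cdot\xi_t\big]dt+\xi_t\cdot d\BB_t,\qquad U_0=u,
\end{equation}
until the time of ruin $\tau=\inf\{t:U_t\le0\}$. The insurer and its business then leave the market, and we set $U=0$ and $\xi=0$ afterwards. The value function is
\[
\psi^\theta(v,u)=\inf_\xi\pr(\tau<\infty).
\]

\begin{remark}\label{rem:model}
The model is motivated by that of \cite{HL20}. There, claims $X^{(l)}$ of class $l$ arrive at a private rate $\lambda_l$ and at the rate $\lambda$ of a common shock. Let this shock be shared by all insurers. In the diffusion approximation, a per-loss treaty that cedes $f(X^{(l)})$ transfers the exposure $\sqrt\lambda\,\E f(X^{(l)})$ to $B$, together with a noise that is uncorrelated across insurers. We take that noise to be pooled at cost in a large market, and omit it. The price $\theta$ then amounts to the expected value principle with safety loadings $\eta_l=\theta_t\sqrt\lambda/(\lambda+\lambda_l)$. Condition \eqref{eq:noncheap} is the assumption of \cite{HL20} that full reinsurance costs more than the premium income. For constant $\theta$, the safe level is $\kappa(v)/r$.
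\end{remark}

Let $(\xi^i)$ be a family of strategies, measurable for the product of the Borel and predictable $\sigma$-fields, with surpluses $U^i$ and ruin times $\tau_i$. The mass, exposure and surplus of the survivors are
\begin{equation}\label{eq:agg}
N_t=\int_I\one_{\{\tau_i>t\}}d\nu,\qquad \Sigma_t=\int_Iv_i\one_{\{\tau_i>t\}}d\nu,\qquad Z_t=\int_IU^i_t\,d\nu .
\end{equation}

\begin{definition}
A price $\theta$ and a family $(\xi^i)$ form an \emph{equilibrium} if
\begin{itemize}
\item[(i)] $\pr(\tau_i<\infty)=\psi^\theta(v_i,u_i)$ for $\nu$-a.e.\ $i$;
\item[(ii)] $\int_I\big(\int_0^T|\xi^i_t|^2dt\big)^{1/2}d\nu<\infty$ a.s.\ for every $T$;
\item[(iii)] the market clears: $\int_I\xi^{i,B}_t\,d\nu=\Sigma_t$ for a.e.\ $(t,\omega)$.
\end{itemize}
\end{definition}

By the stochastic Fubini theorem \cite{V12}, condition (ii) allows us to interchange $d\nu$ and $d\BB$. We apply this to $e^{-rt}U^i_t$. The reinsurance payments cancel by (iii), and with $\Pi_t=\int_I\xi^{i,W}_td\nu$ we obtain
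\begin{equation}\label{eq:Z}
dZ_t=(rZ_t+N_t+s\Pi_t)\,dt+\Sigma_t\cdot dB_t+\Pi_t\,dW_t .
\end{equation}

\begin{definition}
Consider any finite measure space $(I',\nu')$ of insurers with exposures $v_j\in K$. Give them a measurable family of stopping times $\tau_j$, and define $N$ and $\Sigma$ as in \eqref{eq:agg}. This is a \emph{closed plan} with capital $Z_0$ if, for some predictable and locally square integrable $\Pi$, the solution of \eqref{eq:Z} is nonnegative at all times.
\end{definition}

A closed plan involves no price, and every equilibrium gives a closed plan with capital $\bar u$. For a price $\theta$, we define the deflator $Y$ and the \emph{cost of surviving} until a stopping time $\tau\le\infty$ by
\[
dY_t=-Y_t(r\,dt+\Theta_t\cdot d\BB_t),\quad Y_0=1,\qquad c^\theta(v,\tau)=\E\int_0^\tau Y_t\kappa_t(v)\,dt .
\]

\begin{lemma}\label{lem:budget}
Let $\theta$ be any price, $v\in K$ and $u>0$.
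\begin{itemize}
\item[(i)] The ruin time of any strategy satisfies $c^\theta(v,\tau)\le u$. Any closed plan satisfies $\int c^\theta(v_j,\tau_j)\,d\nu'\le Z_0$. In case of equality we have, respectively,
\[
Y_tU_t=\E\Big[\int_{t\wedge\tau}^\tau Y\kappa(v)\,dt'\,\Big|\,\mF_t\Big],\qquad
Y_tZ_t=\E\Big[\int_t^\infty Y(\theta\cdot\Sigma-N)\,dt'\,\Big|\,\mF_t\Big].
\]
\item[(ii)] If a stopping time $\tau$ has cost $c=c^\theta(v,\tau)\le u$, then $\psi^\theta(v,u)\le e^{-R(u-c)}\pr(\tau<\infty)$.
\item[(iii)] $\psi^\theta(v,u)\le e^{-Ru}$, and $\psi^\theta(v,u+y)\le e^{-Ry}\psi^\theta(v,u)$ for $y\ge0$.
\item[(iv)] Let $\psi^\theta(v,u)>0$. If $\pr(\tau<\infty)\le\psi^\theta(v,u)$, then $c^\theta(v,\tau)\ge u$. If $\pr(\tau<\infty)<\psi^\theta(v,u)$, then $c^\theta(v,\tau)>u$.
\end{itemize}
\end{lemma}

\begin{proof}
By It\^o's formula, \eqref{eq:U} is equivalent to
\begin{equation}\label{eq:YU}
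d(YU)=-Y\kappa(v)\,dt+Y(\xi-U\Theta)\cdot d\BB .
\end{equation}
Hence $Y_tU_t+\int_0^{t\wedge\tau}Y\kappa(v)\,dt'$ is a nonnegative local martingale, and so a supermartingale. It dominates the martingale $\E[\int_0^\tau Y\kappa(v)\,dt'\mid\mF_t]$, and the two coincide if they start at the same value. The same argument applies to $YZ+\int Y(\theta\cdot\Sigma-N)\,dt'$. This proves (i).

For (ii), define $V$ by $Y_tV_t=\E[\int_{t\wedge\tau}^\tau Y\kappa(v)\,dt'\mid\mF_t]$. By martingale representation and \eqref{eq:YU}, $V$ solves \eqref{eq:U} on $[0,\tau]$ for some strategy, with $V_0=c$. It is positive before $\tau$ by \eqref{eq:noncheap}. Started from $u$, the same strategy gives the surplus $V_t+(u-c)e^{rt}$. This settles the case $c=u$. If $c<u$, use $\xi=(v,0)$ after $\tau$. Then $dU\ge dt+v\cdot dB$ until ruin, so the conditional probability of ruin is at most $e^{-2(u-c)/|v|^2}$.

For (iii), apply (ii) with $\tau=0$, and then with capital $u+y$ and the ruin time of an arbitrary strategy started from $u$. Part (iv) follows from (ii) by contraposition.
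\end{proof}

We now introduce the functions in which the solution is expressed. Their arguments are an average surplus $x\ge0$ and an average exposure $\bv\in K$, and $\nabla$ denotes the gradient in $\bv$:
\begin{gather}
\gamma(x,\bv)=\frac{1+rx+\sqrt{(1+rx)^2+s^2|\bv|^2}}{|\bv|^2},\qquad S(x,\bv)=\Big(\bv,\frac s\gamma\Big)\in\R^{d+1},\label{eq:gamma}\\
M(x,\bv)=\int_x^\infty\exp\Big\{-\int_x^y\gamma(z,\bv)\,dz\Big\}dy,\qquad \rho=-M_x=1-\gamma M,\label{eq:M}\\
g(x,\bv;v)=M+x\rho+(v-\bv)\cdot\nabla M,\qquad \kappa(x,\bv;v)=\gamma\,\bv\cdot v-1.\label{eq:g}
\end{gather}
The number $\Gamma=\gamma(Z/N,\Sigma/N)/N$ is the positive root of
\begin{equation}\label{eq:Gamma}
\Gamma|\Sigma|^2-s^2/\Gamma=2(rZ+N).
\end{equation}
It is the \emph{local adjustment coefficient} of the pool, namely the maximum over $\Pi$ of twice the drift in \eqref{eq:Z} divided by the squared volatility. Note that $g$ is affine in $v$, and that it is the derivative of
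\[
\mM(N,\Sigma,Z)=N\,M(Z/N,\Sigma/N)
\]
in the direction $(1,v,0)$. Finally, with a ratio read as $\infty$ when its denominator vanishes, let
\begin{equation}\label{eq:H}
H=\inf\left\{\frac{2\kappa M^2/|S|^2}{|xg_x+(\bv-v^\circ)\cdot\nabla g|}:\ x\ge0,\ \ \bv,v,v^\circ\in K\right\}.
\end{equation}
This constant depends only on $K$, $r$ and $s$. Existence and uniqueness will be proved under the following two assumptions.

\begin{assumption}\label{as:1}
$\gamma(0,\bv)\,\bv\cdot v>1$ for all $v,\bv\in K$.
\end{assumption}

\begin{assumption}\label{as:2}
For some $h<RH$, the conditional tails $\bar F_v(u)=\nu(u_i>u\mid v_i=v)$ satisfy $\bar F_v(u+y)\ge e^{-hy}\bar F_v(u)$ for all $u,y\ge0$ and $v\in K$.
\end{assumption}

Assumption \ref{as:1} holds if $|v-\bv|<|v|$ for all $v,\bv\in K$. For one common shock, it suffices that the largest exposure is less than twice the smallest. Assumption \ref{as:2} bounds the hazard rate of capital, so the market is a continuum containing arbitrarily rich insurers. By the next lemma, any bounded hazard rate, such as an exponential, Pareto or lognormal one, qualifies once capital is multiplied by a large enough constant. Example \ref{ex} gives an explicit bound.

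\begin{lemma}\label{lem:aux}
\begin{itemize}
\item[(i)] $0<\rho<1$. With $\beta=1/(1+rx)$ we have $M=\beta\hat M(\beta,\bv)$, where $\hat M$ is smooth and positive on $[0,1]\times K$. In particular $M$, $x\rho$ and $\nabla M$ are bounded.
\item[(ii)] $\gamma_x=2r/|S|^2$ and $\gamma g-g_x=2\kappa M/|S|^2$.
\item[(iii)] Under Assumption \ref{as:1}, $\kappa>0$, $0<g\le1/R$ and $H>0$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app}.

\section{Verification theorem}\label{sec:3}

This section solves the problem of a single insurer for a family of path-dependent prices. Assumption \ref{as:1} is in force.

A \emph{profile} is a locally Lipschitz map $\ell\mapsto(x_\ell,\bv_\ell)$ from $[0,\infty)$ to $[0,\infty)\times K$. We call $\ell$ the \emph{depth}, and a dot denotes $d/d\ell$. A profile describes the average surplus and exposure of the survivors when the market first suffers a run of losses that has probability $e^{-\ell}$. Given a profile, define $X(\ell,k)\ge x_\ell$ for $k\le\ell$ by
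\[
\int_{x_\ell}^{X(\ell,k)}\frac{dy}{M(y,\bv_\ell)}=\ell-k .
\]
For a function $f$ of $(x,\bv)$, write $f[\ell,k]=f(X(\ell,k),\bv_\ell)$. Thus $X_k=-M[\ell,k]$. Consider the equation
\begin{equation}\label{eq:Lambda}
d\Lambda_t=-\tfrac12|\zeta_t|^2dt-\zeta_t\cdot d\BB_t,\qquad \zeta_t=\frac SM[L_t,\Lambda_t],\qquad L_t=\max_{t'\le t}\Lambda_{t'},\qquad\Lambda_0=0,
\end{equation}
and let $T_\ell=\inf\{t:\Lambda_t\ge\ell\}$.

\begin{lemma}\label{lem:ito}
Equation \eqref{eq:Lambda} has a unique strong solution on $[0,\infty)$. Moreover, $\Lambda_t\to-\infty$ a.s.\ and $\pr(T_\ell<\infty)=e^{-\ell}$. Let $F(\ell,k)$ be a smooth function of $k$ and of finitely many locally Lipschitz functions of $\ell$, and suppose that
\begin{equation}\label{eq:diag}
\frac d{d\ell}F(\ell,\ell)=F_k(\ell,\ell)\quad\text{for a.e.\ }\ell.
\end{equation}
Then
\begin{equation}\label{eq:ito}
dF(L_t,\Lambda_t)=\frac{|S|^2}{2M^2}(F_{kk}-F_k)\,dt-\frac{F_k}M\,S\cdot d\BB_t .
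\end{equation}
\end{lemma}

\begin{proof}
The coefficients are locally Lipschitz functionals of the path, so a unique strong solution exists up to explosion. Since $1/M\ge\gamma\ge R(1+rx)$, we have
\[
(1+rX)^2\le(1+rx_\ell)^2+2r(\ell-k)/R.
\]
By Lemma \ref{lem:aux}(i),
\begin{equation}\label{eq:growth}
M[\ell,k]^{-2}=O(1+|k|)\quad\text{locally uniformly in }\ell .
\end{equation}
As $S$ is bounded, the coefficients grow at most linearly before $T_\ell$, and there is no explosion before $T_\ell$. The positive local martingale $e^\Lambda$ reaches $e^\ell$ with probability at most $e^{-\ell}$, so there is no explosion at all. Because $|\zeta|$ is bounded away from zero, $\Lambda_t\to-\infty$. Optional stopping then gives $\pr(T_\ell<\infty)=e^{-\ell}$.

The process $L$ increases only when $\Lambda=L$. It\^o's formula therefore gives \eqref{eq:ito} plus the term $\int_0^{L_t}F_\ell(\ell,\ell)\,d\ell$, which vanishes by \eqref{eq:diag}.
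\end{proof}

To the profile we attach the process
\begin{equation}\label{eq:theta}
\theta_t=\gamma[L_t,\Lambda_t]\,\bv_{L_t},
\end{equation}
which is a price by Lemma \ref{lem:aux}(iii), and the functions
\begin{equation}\label{eq:C}
\delta_\ell=\exp\Big\{-\int_0^\ell\rho(x_k,\bv_k)\,dk\Big\},\qquad
C_\ell(v)=\int_0^\ell\delta_k\,g(x_k,\bv_k;v)\,dk,\qquad q_v(\ell)=e^\ell\dot C_\ell(v).
\end{equation}
The next theorem shows that $C_\ell(v)$ is the capital needed to last until depth $\ell$.

\begin{theorem}[Verification Theorem]\label{thm:verif}
Suppose that Assumption \ref{as:1} holds, and let $\theta$ be the price \eqref{eq:theta} of a profile. Fix $v\in K$ and $\ell^\circ>0$, and put $u=C_{\ell^\circ}(v)$.
\begin{itemize}
\item[(i)] Let the insurer use the feedback strategy
\begin{equation}\label{eq:strategy}
\xi_t=\frac{g-\rho\,U_t}{M}\,S,
\end{equation}
with $g,\rho,M,S$ evaluated at $[L_t,\Lambda_t]$. Then it is ruined at $T_{\ell^\circ}$. Until that time, with $(\ell,k)=(L_t,\Lambda_t)$,
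\begin{equation}\label{eq:wealth}
U_t=M[\ell,k]\left(\frac{u-C_\ell(v)}{\delta_\ell M[\ell,\ell]}+\int_{x_\ell}^{X(\ell,k)}\frac{g(y,\bv_\ell;v)}{M(y,\bv_\ell)^2}\,dy\right).
\end{equation}
\item[(ii)] If $q_v$ is nondecreasing, then every stopping time $\tau$ satisfies
\begin{equation}\label{eq:lower}
c^\theta(v,\tau)\ge u+q_v(\ell^\circ)\big(e^{-\ell^\circ}-\pr(\tau<\infty)\big).
\end{equation}
In particular, \eqref{eq:strategy} is optimal and $\psi^\theta(v,u)=e^{-\ell^\circ}$.
\item[(iii)] If $q_v$ is strictly increasing, $\pr(\tau<\infty)\le e^{-\ell^\circ}$ and $c^\theta(v,\tau)\le u$, then $\tau=T_{\ell^\circ}$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
We first identify the deflator. Let
\[
Y(\ell,k)=\delta_\ell\,e^k\,M[\ell,\ell]/M[\ell,k].
\]
Then $Y_k=(1+M_x)Y=\gamma MY$ and $Y(\ell,\ell)=\delta_\ell e^\ell$, so \eqref{eq:diag} holds. For fixed $\ell$ the product $MY$ is proportional to $e^k$. Hence
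\[
Y_{kk}-Y_k=-\gamma_xM^2Y=-2rM^2Y/|S|^2.
\]
By \eqref{eq:ito}, $dY=-Y(r\,dt+\gamma S\cdot d\BB)$. Since $\gamma S=\Theta$, the deflator is $Y(L_t,\Lambda_t)$.

Next let $Q(\ell,k)=Y(\ell,k)\,g[\ell,k]$, so that $Q(\ell,\ell)=q_v(\ell)$. Lemma \ref{lem:aux}(ii) gives
\begin{equation}\label{eq:Qk}
Q_k=YM(\gamma g-g_x)=\frac{2M^2}{|S|^2}\,Y\kappa .
\end{equation}

(i) Let
\[
F(\ell,k)=e^k\Big(u-C_\ell(v)+\int_k^\ell e^{-j}Q(\ell,j)\,dj\Big).
\]
Then $F_k=F-Q$, and \eqref{eq:diag} holds. By \eqref{eq:ito} and \eqref{eq:Qk},
\[
dF=-Y\kappa\,dt+\frac{Q-F}M\,S\cdot d\BB .
\]
Comparing with \eqref{eq:YU}, we see that $U=F/Y$ is the surplus for $\xi=\gamma US+(g-U)S/M$, which is \eqref{eq:strategy}. The substitution $y=X(\ell,j)$ turns $F/Y$ into \eqref{eq:wealth}. This is positive while $L_t<\ell^\circ$ and vanishes at $T_{\ell^\circ}$.

(ii) Put $w=q_v(\ell^\circ)$. Take a smooth $\phi$ on $[0,\infty)$ with $\phi(0)=0$, $0\le\phi'\le1$ and $\phi\le w$, and define
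\[
J(\ell,k)=e^k\Big(\int_k^\ell e^{-j}\phi(Q(\ell,j))\,dj+\int_\ell^\infty e^{-j}\phi(q_v(j))\,dj\Big)\in[0,w].
\]
Then $J_k=J-\phi(Q)$, and \eqref{eq:diag} holds. So $J_t=J(L_t,\Lambda_t)$ has drift $-\phi'(Q)Y\kappa\ge-Y\kappa$.

By \eqref{eq:growth}, $Q(\ell,k)\to0$ as $k\to-\infty$, and hence $J(\ell,k)\to0$. Since $\Lambda_t\to-\infty$ and $L$ is eventually constant, $J_t\to0$ a.s. Localization and bounded convergence give
\begin{equation}\label{eq:J}
J(0,0)\le c^\theta(v,\tau)+\E\big[J_\tau\one_{\{\tau<\infty\}}\big].
\end{equation}
By uniform approximation, \eqref{eq:J} also holds for $\phi(y)=y\wedge w$, which we use from now on. As $q_v$ is nondecreasing,
\[
J(0,0)=\int_0^\infty e^{-j}\big(q_v(j)\wedge w\big)dj=u+we^{-\ell^\circ}.
\]
Together with $J\le w$, this proves \eqref{eq:lower}. The ruin time of any strategy costs at most $u$, so it is finite with probability at least $e^{-\ell^\circ}$.

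(iii) Under these hypotheses \eqref{eq:J} forces $J_\tau=w$ on $\{\tau<\infty\}$. But $J(\ell,k)<w$ for $\ell<\ell^\circ$, because $q_v<w$ on $(\ell,\ell^\circ)$. Thus $\tau\ge T_{\ell^\circ}$. By \eqref{eq:lower}, $c^\theta(v,T_{\ell^\circ})\ge u\ge c^\theta(v,\tau)$. Since $Y\kappa>0$, the two times agree.
\end{proof}

\section{Equilibrium premium, optimal strategy and value function}\label{sec:4}

\subsection{The premium principle}

Our first theorem uses neither Assumption \ref{as:1} nor Assumption \ref{as:2}. The idea is to replay the history of the market along a Brownian motion that has been rotated, and run at a different speed, for a short while. No probability of ruin changes, so the replay cannot be cheaper than the original.

\begin{theorem}\label{thm:price}
Every equilibrium has the following properties.
\begin{itemize}
\item[(i)] $\pr(\tau_i<\infty)>0$ for $\nu$-a.e.\ $i$.
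\item[(ii)] No closed plan $(\tau_i')$ for the same insurers, with capital $\bar u$, has $\pr(\tau'_i<\infty)\le\pr(\tau_i<\infty)$ for a.e.\ $i$ with strict inequality on a set of positive measure.
\item[(iii)] For a.e.\ $(t,\omega)$ with $N_t>0$,
\begin{equation}\label{eq:principle}
\theta_t=\Gamma_t\Sigma_t,\qquad\Pi_t=\frac s{\Gamma_t},\qquad
\Gamma_t=\frac{rZ_t+N_t+\sqrt{(rZ_t+N_t)^2+s^2|\Sigma_t|^2}}{|\Sigma_t|^2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that a set of insurers of positive measure never fails. Since $\Sigma_t/N_t\in K$, we then have $|\Sigma_t|\ge\varepsilon$ for all $t$ and some constant $\varepsilon>0$. We use an exponential test function, as in \cite{HL20}. Let $T$ be the first time at which $Z$ reaches $2\bar u$. Before $T$, the drift of $e^{-aZ}$ is at least
\[
ae^{-aZ}\Big(\frac{a\varepsilon^2}2-\frac{s^2}{2a}-2r\bar u-1\Big)\ge ae^{-2a\bar u}
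\]
for large $a$. Hence
\[
1\ge\E e^{-aZ_{t\wedge T}}\ge e^{-a\bar u}+ae^{-2a\bar u}\,\E(t\wedge T).
\]
So $T<\infty$ a.s., and letting $t\to\infty$ gives $e^{-2a\bar u}\ge e^{-a\bar u}$, a contradiction.

(ii) By (i) and Lemma \ref{lem:budget}(iv), such a plan would have $\int c^\theta(v_i,\tau_i')\,d\nu>\bar u$. This contradicts Lemma \ref{lem:budget}(i).

(iii) Write \eqref{eq:Z} as $dZ=b\,dt+\Xi\cdot d\BB$, where $b=rZ+N+s\Pi$ and $\Xi=(\Sigma,\Pi)$. Fix $a>0$ and an orthogonal matrix $O$ of order $d+1$, and put
\[
e(\Theta,b,\Xi)=(1-a)b+\Theta\cdot(\sqrt a\,O\Xi-\Xi).
\]
We shall prove that $e(\Theta_t,b_t,\Xi_t)\le0$ almost everywhere.

\emph{Step 1: the replay.} Fix $t_0\ge0$ and a stopping time $T\ge t_0$. Let $(a_t,O_t)$ equal $(a,O)$ on $(t_0,T]$ and $(1,\mathrm{Id})$ elsewhere. Define
\[
\chi_t=\int_0^ta_{t'}\,dt',\qquad \tilde\BB_{\chi_t}=\int_0^t\sqrt{a_{t'}}\,O_{t'}^\top\,d\BB_{t'} .
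\]
By L\'evy's theorem, $\tilde\BB$ is a Brownian motion in the time-changed filtration. It therefore defines a measure-preserving map of $\Omega$ into itself. For a process $F$, put $F^\sharp_t=(F\circ\tilde\BB)_{\chi_t}$, and let $\tau_i^\sharp=\chi^{-1}(\tau_i\circ\tilde\BB)$. Each $\tau_i^\sharp$ is an $\{\mF_t\}$-stopping time, and $\pr(\tau_i^\sharp<\infty)=\pr(\tau_i<\infty)$. By (i) and Lemma \ref{lem:budget}(iv),
\begin{equation}\label{eq:replay}
\int_Ic^\theta(v_i,\tau_i^\sharp)\,d\nu\ge\bar u .
\end{equation}

The processes $N^\sharp$ and $\Sigma^\sharp$ are the aggregates of the times $\tau_i^\sharp$. Also $Z^\sharp\ge0$ and
\[
dZ^\sharp=a_tb^\sharp\,dt+\sqrt{a_t}\,(O_t\Xi^\sharp)\cdot d\BB.
\]
We keep the original $\theta$ and $Y$. By It\^o's formula,
\[
Y_tZ_t^\sharp+\int_0^tY(\theta\cdot\Sigma^\sharp-N^\sharp)\,dt'+D_{t\wedge T},\qquad
D_t=\int_{t_0}^{t\vee t_0}Y\,e(\Theta,b^\sharp,\Xi^\sharp)\,dt',
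\]
is a local martingale starting from $\bar u$. If $T$ and $D_{\cdot\wedge T}$ are bounded, it is bounded below and hence a supermartingale. Then $\int c^\theta(v_i,\tau_i^\sharp)\,d\nu+\E D_T\le\bar u$, and \eqref{eq:replay} yields
\begin{equation}\label{eq:ED}
\E D_T\le0 .
\end{equation}
Since $b$ and $\Xi$ are non-anticipative functionals of the path, $D$ agrees on $[0,T]$ with the process constructed for $T=\infty$. From now on $D$ denotes the latter process.

\emph{Step 2: a short interval.} The paths of $(\Theta,b,\Xi)$ are locally square integrable. By Lebesgue's differentiation theorem and Fubini's theorem, almost every $t_0$ is almost surely a Lebesgue point of these paths in the mean square sense. Fix such a $t_0$. As $\tilde\BB$ is a Brownian motion equal to $\BB$ on $[0,t_0]$, the time $t_0$ is almost surely also a right Lebesgue point of $(b^\sharp,\Xi^\sharp)$, with the value $(b_{t_0},\Xi_{t_0})$. Hence $D$ has at $t_0$ the $\mF_{t_0}$-measurable right derivative
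\[
D'=Y_{t_0}\,e(\Theta_{t_0},b_{t_0},\Xi_{t_0}).
\]
For $A>0$, let $G=\{0<D'<A\}$. Take $T=t_0$ off $G$, and
\[
T=(t_0+\varepsilon)\wedge\inf\{t:|D_t|\ge A\varepsilon\}\quad\text{on }G.
\]
Then $D_T/\varepsilon\to D'\one_G$ boundedly as $\varepsilon\downarrow0$, so \eqref{eq:ED} gives $\pr(G)=0$. As $A$ is arbitrary, $D'\le0$ a.s.

\emph{Step 3: optimizing over $a$ and $O$.} Apply Step 2 to a countable dense set of pairs $(a,O)$, and maximize over $O$. Almost everywhere we obtain
\[
(1-a)b+\sqrt a\,|\Theta||\Xi|\le\Theta\cdot\Xi\qquad\text{for all }a>0 .
\]
When $N>0$, both $\Theta$ and $\Xi$ are nonzero. The case $a=1$ shows that $\Theta=\Gamma\Xi$ for some $\Gamma>0$, that is, $\theta=\Gamma\Sigma$ and $\Pi=s/\Gamma$. The left side is then maximal at $a=1$, so $2b=\Gamma|\Xi|^2$. Substituting $\Pi=s/\Gamma$ gives \eqref{eq:Gamma}.
\end{proof}

\begin{remark}
By \eqref{eq:principle}, the loading on an exposure $y$ is $\Gamma_t\,\Sigma_t\cdot y$. This has the form of B\"uhlmann's principle \cite{B80}, with the local adjustment coefficient in place of aggregate risk aversion. For the single common shock of Remark \ref{rem:model} and $s=0$, the safety loadings that are parameters in \cite{HL20} become
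\[
\eta_l(t)=\frac{2\sqrt\lambda}{\lambda+\lambda_l}\cdot\frac{rZ_t+N_t}{\Sigma_t}.
\]
\end{remark}

\subsection{Construction of the equilibrium}

We look for an equilibrium in which each insurer fails at a depth fixed in advance. A \emph{schedule} assigns measurable depths $\ell_j\in(0,\infty]$ to a finite measure space $(I',\nu')$ of insurers with exposures in $K$. Put
\[
n_\ell=\nu'(\ell_j>\ell),\qquad m_\ell=\int v_j\one_{\{\ell_j>\ell\}}\,d\nu'.
\]
We require $n$ to be positive and Lipschitz; then $m$ is Lipschitz too. The pooled surplus at depth $\ell$ will be governed by
\begin{equation}\label{eq:z}
\dot z_\ell=-\mM(n_\ell,m_\ell,z_\ell).
\end{equation}

\begin{lemma}\label{lem:schedule}
Suppose that Assumption \ref{as:1} holds. Given a schedule, let $z\ge0$ solve \eqref{eq:z} up to a depth $\ell^+\le\infty$. Consider the profile $(x,\bv)=(z/n,m/n)$, extended as a constant beyond $\ell^+$.
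\begin{itemize}
\item[(i)] $\int C_{\ell_j\wedge\ell}(v_j)\,d\nu'=z_0-\delta_\ell z_\ell$ for finite $\ell\le\ell^+$.
\item[(ii)] If $-\dot n/n<H$ a.e., then $q_v$ is strictly increasing for every $v\in K$.
\item[(iii)] If $\ell^+=\infty$, then the times $T_{\ell_j}$ form a closed plan with capital $z_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $g$ is affine in $v$ and $g(x,\bv;\bv)=M+x\rho$,
\begin{equation}\label{eq:sumC}
\int C_{\ell_j\wedge\ell}(v_j)\,d\nu'=\int_0^\ell\delta\,(nM+\rho z)\,dk .
\end{equation}
By \eqref{eq:z}, the integrand is minus the derivative of $\delta z$.

(ii) Let $\varpi=-\dot n/n$. We have $m_\ell-m_{\ell+\eta}\in(n_\ell-n_{\ell+\eta})K$ for $\eta>0$. So, for a.e.\ $\ell<\ell^+$, there is $v^\circ\in K$ with $\dot m=\dot n\,v^\circ$. Hence $\dot x=-M+\varpi x$ and $\dot{\bv}=\varpi(\bv-v^\circ)$. Lemma \ref{lem:aux}(ii) and \eqref{eq:H} give
\[
\frac{\dot q_v}{e^\ell\delta}=\gamma Mg+g_x\dot x+\nabla g\cdot\dot{\bv}
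=\frac{2\kappa M^2}{|S|^2}+\varpi\big(xg_x+(\bv-v^\circ)\cdot\nabla g\big)>0 .
\]
Beyond $\ell^+$, the left side equals $\gamma Mg>0$.

(iii) The aggregates of these times are $N_t=n_{L_t}$ and $\Sigma_t=m_{L_t}$. Let $Z(\ell,k)=n_\ell X(\ell,k)\ge0$. Then $Z_k=-nM$, so \eqref{eq:diag} is exactly \eqref{eq:z}. Moreover $Z_{kk}-Z_k=n\gamma M^2$, and $\frac12\gamma|S|^2=1+rx+s^2/\gamma$ by \eqref{eq:Gamma}. Thus \eqref{eq:ito} reads
\[
dZ=\big(rZ+n+ns^2/\gamma\big)dt+nS\cdot d\BB,
\]
which is \eqref{eq:Z} with $\Pi=ns/\gamma$.
\end{proof}

It remains to choose the depths so that each insurer spends exactly its own capital. The unknowns are an affine function $C_\ell$ on $\R^d$ and a number $\delta_\ell$. They solve the $(d+2)$-dimensional initial value problem
\begin{equation}\label{eq:ODE}
\dot C_\ell(v)=\delta_\ell\,g(x_\ell,\bv_\ell;v),\qquad\dot\delta_\ell=-\delta_\ell\,\rho(x_\ell,\bv_\ell),\qquad C_0=0,\quad\delta_0=1,
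\end{equation}
where $x_\ell=z_\ell/n_\ell$, $\bv_\ell=m_\ell/n_\ell$, and
\begin{equation}\label{eq:ODE2}
(n_\ell,m_\ell)=\int_I(1,v_i)\one_{\{u_i>C_\ell(v_i)\}}d\nu,\qquad
z_\ell=\frac1{\delta_\ell}\int_I\big(u_i-C_\ell(v_i)\big)^+d\nu .
\end{equation}

\begin{theorem}\label{thm:exist}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold. Then \eqref{eq:ODE}--\eqref{eq:ODE2} has a unique solution on $[0,\infty)$, and for a.e.\ $i$ there is a unique $\ell_i<\infty$ with $C_{\ell_i}(v_i)=u_i$. For the profile $(x_\ell,\bv_\ell)$, the price \eqref{eq:theta} and the strategies \eqref{eq:strategy} form an equilibrium. In it, $\tau_i=T_{\ell_i}$ and
\[
\psi^\theta(v_i,u_i)=e^{-\ell_i}.
\]
In feedback form, with all functions evaluated at $(x,\bv)=(Z_t/N_t,\Sigma_t/N_t)$,
\begin{equation}\label{eq:feedback}
\theta_t=\gamma\bv,\qquad
\xi^i_t=\frac{g(x,\bv;v_i)-\rho\,U^i_t}{M}\,\Big(\bv,\frac s\gamma\Big)\quad\text{for }t<\tau_i .
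\end{equation}
\end{theorem}

\begin{proof}
Extend each $\bar F_v$ by $1$ to negative arguments. By Assumption \ref{as:2}, it is positive and $h$-Lipschitz. So the right side of \eqref{eq:ODE} is locally Lipschitz in $(C,\delta)$ on $\{\delta>0\}$. By Lemma \ref{lem:aux}(i), $e^{-\ell}\le\delta_\ell\le1$ and the coefficients of $\dot C$ are bounded. Hence the solution is unique and global. It agrees with the functions \eqref{eq:C} of its own profile.

By Lemma \ref{lem:aux}(iii), $0<\dot C\le1/R$ on $K$. Let $\ell_i=\inf\{\ell:C_\ell(v_i)\ge u_i\}$. Assumption \ref{as:2} gives $n_{\ell+\eta}\ge e^{-h\eta/R}n_\ell$. Thus $(\ell_i)$ is a schedule with the aggregates \eqref{eq:ODE2}, and $-\dot n/n\le h/R<H$.

We have $\delta_\ell z_\ell=\bar u-\int C_{\ell_i\wedge\ell}(v_i)\,d\nu$. The identity \eqref{eq:sumC}, whose proof did not use \eqref{eq:z}, now shows that $z$ solves \eqref{eq:z}. If $\ell_i=\infty$ on a set of positive measure, then $n$ would be bounded away from zero and $x$ would be bounded. Then $\dot z$ would stay below a negative constant, contradicting $z\ge0$. So $\ell_i<\infty$ a.e.

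By Lemma \ref{lem:schedule}(ii) and Theorem \ref{thm:verif}, the strategy \eqref{eq:strategy} is optimal for a.e.\ $i$, with ruin time $T_{\ell_i}$. By \eqref{eq:wealth}, $|\xi^i_t|/(1+u_i)$ is bounded on compact time intervals, pathwise and uniformly in $i$. This gives the required integrability.

It remains to clear the market. We have $g(x,\bv;\bv)/M^2=(x/M)_x$. Integrating \eqref{eq:wealth} over the survivors therefore gives
\[
Z_t=n_\ell M[\ell,k]\Big(\frac{x_\ell}{M[\ell,\ell]}+\frac{X(\ell,k)}{M[\ell,k]}-\frac{x_\ell}{M[\ell,\ell]}\Big)=N_t\,X(L_t,\Lambda_t).
\]
This proves \eqref{eq:feedback}. Finally,
\[
\int_I\xi^i_t\,d\nu=N_t\,\frac{(M+x\rho)-\rho x}{M}\,S=N_tS,
\]
and the first $d$ components of $N_tS$ are $\Sigma_t$.
\end{proof}

\section{Further discussions: uniqueness}\label{sec:5}

Theorem \ref{thm:price} determines the price from the state of the market, but it does not say who fails when. In principle, the expectation of a wave of failures could move prices in a way that brings the wave about. The next theorem excludes this under our assumptions.

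\begin{theorem}\label{thm:unique}
Under Assumptions \ref{as:1} and \ref{as:2}, every equilibrium coincides with that of Theorem \ref{thm:exist}. More precisely, the prices agree for a.e.\ $(t,\omega)$, and so do the strategies of $\nu$-a.e.\ insurer.
\end{theorem}

\begin{proof}
Take any equilibrium, with price $\theta$ and ruin times $\tau_i$. Put
\[
\ell_i=-\log\pr(\tau_i<\infty).
\]
By Lemma \ref{lem:budget}(iii) and Theorem \ref{thm:price}(i), $0<\ell_i<\infty$ for a.e.\ $i$.

\emph{Step 1: $(\ell_i)$ is a schedule with $-\dot n/n<H$.} Let
\[
y_v(\ell)=\inf\{u>0:\psi^\theta(v,u)<e^{-\ell}\}.
\]
By Lemma \ref{lem:budget}(iii), $y_v(0)=0$ and $0\le y_v(\ell+\eta)-y_v(\ell)\le\eta/R$. Since $\bar F_v$ is continuous, $\nu(\ell_i>\ell\mid v_i=v)=\bar F_v(y_v(\ell))$ for a.e.\ $v$. Assumption \ref{as:2} gives $n_{\ell+\eta}\ge e^{-h\eta/R}n_\ell$, which proves the claim.

\emph{Step 2: the solution $z$ of \eqref{eq:z} with $z_0=\bar u$ stays positive.} Fix $0<\ell^+<\infty$, and solve \eqref{eq:z} backward from the value $0$ at $\ell^+$. As $M$ is positive and bounded, this solution $z^+$ exists on $[0,\ell^+]$ and is positive before $\ell^+$. Let $\theta^+$ and $C^+$ belong to its profile. By Step 1, Lemma \ref{lem:schedule}(ii) and \eqref{eq:lower},
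\[
c^{\theta^+}(v_i,\tau_i)\ge C^+_{\ell_i\wedge\ell^+}(v_i).
\]
The times $\tau_i$ form a closed plan, and Lemma \ref{lem:budget}(i) holds for every price. Together with Lemma \ref{lem:schedule}(i), this gives
\[
z_0^+=\int_IC^+_{\ell_i\wedge\ell^+}(v_i)\,d\nu\le\int_Ic^{\theta^+}(v_i,\tau_i)\,d\nu\le\bar u .
\]
So $z\ge z^+$ on $[0,\ell^+]$, and $\ell^+$ is arbitrary. From now on, $C$ and $\delta$ belong to the profile $(z/n,m/n)$.

\emph{Step 3: $u_i\le C_{\ell_i}(v_i)$ for a.e.\ $i$.} Fix $i$ with $\psi^\theta(v_i,u_i)=e^{-\ell_i}>0$, and let $\varepsilon,\eta>0$. Add to the market a mass $\varepsilon$ of insurers with exposure $v_i$, whose depths are spread uniformly over $[\ell_i,\ell_i+\eta]$. The enlarged schedule has aggregates $(n+\varepsilon f,\,m+\varepsilon fv_i)$, where $f$ is Lipschitz, $0\le f\le1$, and $f=0$ beyond $\ell_i+\eta$. Let $z^\varepsilon>0$ be the solution of \eqref{eq:z} for this schedule which equals $z$ beyond $\ell_i+\eta$.

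By Lemma \ref{lem:schedule}(iii), the enlarged market has a closed plan with capital $z_0^\varepsilon$ in which an insurer of depth $\ell$ fails with probability $e^{-\ell}$. We value this plan at the equilibrium price $\theta$. By Lemma \ref{lem:budget}(iv), almost every original insurer $j$ costs at least $u_j$, and every added insurer costs at least $u_i$. Lemma \ref{lem:budget}(i) gives
\begin{equation}\label{eq:marginal}
\bar u+\varepsilon u_i\le z_0^\varepsilon .
\end{equation}
The derivative $p=\partial_\varepsilon z^\varepsilon|_{\varepsilon=0}$ solves $\dot p=\rho p-f\,g(x,\bv;v_i)$ and vanishes at $\ell_i+\eta$. Therefore
\[
p_0=\int_0^{\ell_i+\eta}\delta fg\,d\ell\le C_{\ell_i+\eta}(v_i).
\]
Letting $\varepsilon\downarrow0$ in \eqref{eq:marginal} gives $u_i\le p_0$. Letting $\eta\downarrow0$ proves the claim.

\emph{Step 4: the probabilities of ruin.} By Lemma \ref{lem:schedule}(i) and monotone convergence,
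\[
\int_IC_{\ell_i}(v_i)\,d\nu\le\bar u=\int_Iu_i\,d\nu .
\]
With Step 3, this forces $u_i=C_{\ell_i}(v_i)$ a.e. So $\ell_i>\ell$ if and only if $u_i>C_\ell(v_i)$, and Lemma \ref{lem:schedule}(i) becomes $\delta_\ell z_\ell=\int(u_i-C_\ell(v_i))^+d\nu$. Thus $(C,\delta)$ solves \eqref{eq:ODE}--\eqref{eq:ODE2}, and the $\ell_i$ are those of Theorem \ref{thm:exist}.

\emph{Step 5: the processes.} Mark the objects of Theorem \ref{thm:exist} with an asterisk. By \eqref{eq:lower}, $c^{\theta^*}(v_i,\tau_i)\ge u_i$. By Lemma \ref{lem:budget}(i), these costs integrate to at most $\bar u$. Hence $c^{\theta^*}(v_i,\tau_i)=u_i$ a.e., and Theorem \ref{thm:verif}(iii) gives $\tau_i=\tau_i^*$ a.s.

It follows that $(N,\Sigma)=(N^*,\Sigma^*)$. The equality case of Lemma \ref{lem:budget}(i), applied with $\theta^*$ to both closed plans, gives $Z=Z^*$. Since $N^*>0$ at all times, Theorem \ref{thm:price}(iii) gives $\theta=\theta^*$. The equality case for a single insurer now gives $U^i=U^{i*}$, and hence $\xi^i=\xi^{i*}$.
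\end{proof}

\section{Some properties and an example}\label{sec:6}

The first corollary is read off Lemma \ref{lem:ito} and Theorem \ref{thm:exist}.

\begin{corollary}
Under Assumptions \ref{as:1} and \ref{as:2}, the equilibrium has the following properties.
\begin{itemize}
\item[(i)] Failures occur in the deterministic order of the depths $\ell_i$, whatever the number of common shocks. The mass of insurers that survive forever is $n_{L_\infty}$, where $L_\infty$ is exponentially distributed with mean one.
\item[(ii)] Every survivor holds a multiple of the market's average position $S$ in insurance risk and the risky asset. The multiple is affine and strictly decreasing in its own surplus.
\item[(iii)] For a given average exposure, the loading on every $v\in K$ increases with the average surplus of the survivors.
\end{itemize}
\end{corollary}

Property (iii) explains why the safe level disappears. As the industry grows richer, its members have less need of underwriting profit and demand more for bearing the common shock. A surplus that pays for full cover at today's price need not pay for it later. The next corollary describes what replaces the safe level.

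\begin{corollary}
Suppose that $K=\{v\}$ and that Assumption \ref{as:2} holds, with capital tail $\bar F$. Then there is a constant $A\in(0,\infty)$ such that, in equilibrium,
\[
-\log\psi^\theta(v,u)\sim A\int_0^u\frac{dy}{\bar F(y)}\qquad\text{as }u\to\infty .
\]
\end{corollary}

\begin{proof}
Assumption \ref{as:1} is automatic here. Since capital is unbounded, $C_\ell(v)\to\infty$. We use $u=C_\ell(v)$ as the variable, so that $\ell=-\log\psi^\theta(v,u)$. Let $\Phi(u)=\int_u^\infty\bar F(y)\,dy$. Then $x=\Phi/(\delta\bar F)\ge1/(h\delta)$, and \eqref{eq:ODE} gives
\[
\frac{d\ell}{du}=\frac1{\delta g}=\frac\Phi{\delta^2}\cdot\frac1{xg}\cdot\frac1{\bar F},\qquad
\frac{d\log\delta}{d\log\Phi}=\frac{x\rho}{M+x\rho}.
\]
By Lemma \ref{lem:aux}(i), as $x\to\infty$ we have $x\rho/M=1+O(1/x)$, and $xg$ has a finite positive limit. So the last ratio equals $\frac12+O(1/x)$, and it is at least some $a>0$ for $x\ge1/h$. Hence $\delta=O(\Phi^a)$ and $1/x=O(\Phi^a)$. The error term is therefore integrable with respect to $d\log\Phi$, and $\Phi/\delta^2$ has a finite positive limit. Thus $d\ell/du\sim A/\bar F(u)$.
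\end{proof}

The safety of a rich insurer thus depends on how scarce richer insurers are. For a Pareto tail of index $\alpha>1$, $-\log\psi^\theta$ grows like $u^{\alpha+1}$. For an exponential tail, the probability of ruin decays doubly exponentially.

\begin{example}\label{ex}
Let $d=1$, $K=\{v\}$ with $v>0$, and $s=0$. Then $\kappa=1+2rx$. With $b=\sqrt{2r}/v$,
\[
\gamma=b^2(x+1/r),\qquad M(x)=b^{-1}\mathsf m\big(b(x+1/r)\big),
\]
where $\mathsf m$ is the Mills ratio of the standard normal distribution, a convex function. Sampford \cite{S53} proved that $1/\mathsf m$ is convex, with derivative in $(0,1)$. This gives $\mathsf m''\le2\mathsf m^3$. Since $M\le1/\gamma$,
\[
|xg_x|=x^2M_{xx}\le2b^4x^2M^3\le\frac{4rxM^2}{v^2}\le\frac{2\kappa M^2}{v^2}.
\]
So $H\ge1$ for every $r>0$, and Assumption \ref{as:2} holds whenever the hazard rate of capital is bounded by some $h<2/v^2$.

For instance, let capital be exponentially distributed with mean $\bar u>v^2/2$. Then $x_\ell=\bar u/\delta_\ell$, and \eqref{eq:ODE} is solved by quadratures. The equilibrium value function is given parametrically, for $x>\bar u$, by
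\[
u=\bar u\int_{\bar u}^x\frac{M(y)+y\rho(y)}{y^2\rho(y)}\,dy,\qquad
\psi^\theta(v,u)=\exp\Big\{-\int_{\bar u}^x\frac{dy}{y\rho(y)}\Big\}.
\]
\end{example}

\begin{remark}
By Theorem \ref{thm:price}, the pooled investment maximizes drift over squared volatility, as in the rule of \cite{PS85}. Individual insurers in general do not follow this rule. At the current price, and for $U<\kappa/r$, it prescribes $\xi=2(\kappa-rU)\Theta/|\Theta|^2$. This is a multiple of $S$ with slope $-\gamma_x/\gamma$ in $U$, whereas the slope in \eqref{eq:feedback} is $-\rho/M$. In Example \ref{ex} the two differ everywhere, because $\gamma_xM-\gamma\rho=M_{xx}>0$.
\end{remark}

\section{Conclusions}\label{sec:7}

In a diffusion model with common shocks, we let the price of reinsurance be set by insurers who all minimize their probabilities of ruin. With non-cheap prices, any equilibrium follows a covariance principle whose coefficient is the local adjustment coefficient of the surviving market, and almost no insurer is safe. When exposures are not too different and capital is sufficiently spread out, there is exactly one such equilibrium, and it is obtained from \eqref{eq:ODE}--\eqref{eq:ODE2}.

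Several questions remain open. We have not proved existence or uniqueness without Assumptions \ref{as:1} and \ref{as:2}, and we have not considered prices that violate \eqref{eq:noncheap}. Our criterion is ruin, which is drawdown with the fraction zero. A floor that moves with the insurer's maximum surplus is not covered, since survival then depends on more than the single budget constraint of Lemma \ref{lem:budget}. Finally, the replay argument uses the scaling of Brownian motion, so common shocks that arrive as jumps call for a different proof.

\appendix
\section{Auxiliary functions}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:aux}]
(i) Since $\gamma$ is strictly increasing in $x$, we have $0<\gamma M<1$. Rescaling both integration variables in \eqref{eq:M} by $\beta$ gives $M=\beta\hat M$, where
\[
\hat M(\beta,\bv)=\int_0^\infty\exp\Big\{-\int_0^y\frac{1+r\beta^2z+\sqrt{(1+r\beta^2z)^2+\beta^2s^2|\bv|^2}}{|\bv|^2}\,dz\Big\}dy .
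\]
The inner integrand is at least $2/|\bv|^2$, and its derivatives in $(\beta,\bv)$ grow at most polynomially in $z$. So $\hat M$ is smooth and positive for $\beta\in\R$ and $\bv\ne0$. As $x\partial_x=-(1-\beta)\beta\,\partial_\beta$, the functions $M$, $x\rho$, $\nabla M$, $g$, $xg_x$ and $\nabla g$ are all $O(\beta)$, uniformly on $K$.

(ii) Differentiate \eqref{eq:Gamma} at $(N,\Sigma,Z)=(1,\bv,x)$. The derivative in $Z$ gives $|S|^2\gamma_x=2r$. The derivative $\mathcal D$ in the direction $(1,v,0)$ gives
\[
|S|^2\,\mathcal D\Gamma=2-2\gamma\,\bv\cdot v=-2\kappa.
\]
Applying $\mathcal D$ to the identity $\mM_Z=\Gamma\mM-1$ yields $g_x=\gamma g-2\kappa M/|S|^2$.

(iii) By Assumption \ref{as:1} and compactness, $\kappa/\gamma=\bv\cdot v-1/\gamma$ is bounded below by a positive constant. Since $g$ is bounded, (ii) integrates to
\[
g(x)=\int_x^\infty\frac{2\kappa M}{|S|^2}(y)\,\exp\Big\{-\int_x^y\gamma\,dz\Big\}dy>0 .
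\]
We have $\kappa\le\gamma|S||v|-1\le\gamma^2|S|^2|v|^2/4$ and $M\le1/\gamma$. So $2\kappa M/|S|^2\le\gamma/R$, and hence $g\le1/R$.

Finally, $S$ is bounded, $\gamma\ge R/\beta$, and $M/\beta$ is bounded away from zero. So the numerator in \eqref{eq:H} is at least a positive multiple of $\beta$, while the denominator is $O(\beta)$. Hence $H>0$.
\end{proof}

\end{document}
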